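# Truthful Federated Distributionally Robust Optimization with Non-Convex Objectives: Characterization and Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated distributionally robust optimization (FDRO) gives more weight to workers that report larger losses, so it rewards exaggeration. We determine how much robustness survives when honesty must be in every worker's interest. The master may randomize and may use arbitrary payments. For every uncertainty set $\mathcal P$, the best approximation ratio of a truthful mechanism for non-convex FDRO is exactly
$$\kappa(\mathcal P)=\min_{q\in\mathcal P}\ \max_{p\in\mathcal P}\ \max_j\ p_j/q_j .$$
We also characterize the truthful mechanisms that return a common minimizer of the losses whenever one exists. Apart from ties, each of them minimizes a weighted average of the losses, with weights drawn independently of the reports. This is an analogue of Roberts' theorem for mechanisms that are truthful only in expectation. With $N$ workers it holds for $N+1$ or more candidate models, and this threshold is sharp for $N\ge3$. The ratio remains at least $\kappa(\mathcal P)/2$ even for affine losses in two dimensions.

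**Index Terms.** Distributionally robust optimization, federated learning, uncertainty set, incentive mechanism, Roberts' theorem.

## I. Introduction

Federated learning trains one model on data held by $N\ge2$ workers. Worker $j$ has a loss $f_j$ on a compact model set $\mathcal W\subset\mathbb R^d$. The standard formulation fixes weights $a$ in the probability simplex $\Delta_N$ and solves
$$\min_{w\in\mathcal W}\ \sum\nolimits_j a_jf_j(w).\tag{1}$$
When the data are heterogeneous, a solution of (1) can serve some workers badly. FDRO therefore lets an adversary choose the weights from an uncertainty set $\mathcal P\subseteq\Delta_N$:
$$\min_{w\in\mathcal W}F(w),\qquad F(w):=\max_{p\in\mathcal P}\sum\nolimits_jp_jf_j(w).\tag{2}$$
This formulation goes back to agnostic federated learning [2], [3]. Jiao, Yang and Song [1] developed an asynchronous method for its non-convex version. They build $\mathcal P$ around a prior distribution, compare six uncertainty sets, and name incentive mechanisms for FDRO as future work.

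**Motivation.** In these methods the master computes the adversarial weights from losses supplied by the workers. A worker can therefore gain influence by adding a constant to its loss. An incentive mechanism must secure honest reports as well as participation, which raises three questions. First, can payments make it safe to adapt the weights to the reports? Second, can randomization help? Third, if some robustness must be lost, how does the loss depend on $\mathcal P$?

A small example shows the difficulty. Let $\mathcal P=\Delta_N$. One model gives every worker loss $1$. Each of $N$ other models gives one worker loss $N-\frac12$ and the rest loss $0$. The first model is clearly the robust choice. Yet our results imply that a truthful mechanism which respects unanimous preferences selects it with probability zero.

**Contributions.**

1. We determine the optimal ratio $\kappa(\mathcal P)$ for every uncertainty set (Theorem 1). The lower bound allows randomization, arbitrary payments, and small violations of truthfulness and accuracy. It holds for smooth losses of a single variable.
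2. We characterize truthful unanimous mechanisms (Theorem 2). They solve (1) with report-independent random weights. We also find how many candidate models this conclusion requires.
3. We show that convex losses or mixtures of models improve the ratio by at most a factor of two (Theorem 3). For mixtures and $\mathcal P=\Delta_N$, the optimal dimension-free ratio is exactly $(N+1)/2$.

## II. Preliminaries

### A. Distributionally Robust Optimization

Throughout, $\mathcal P$ is compact and convex. Write
$$\sigma(z)=\max_{p\in\mathcal P}\langle p,z\rangle,\qquad u_j=\max_{p\in\mathcal P}p_j .$$
A worker with $u_j=0$ does not affect (2), so we assume $u_j>0$ for all $j$. Vector inequalities, including strict ones, hold in every component. The symbol $\mathbf 1$ denotes the all-ones vector in $\mathbb R^N$. Define
$$\kappa=\kappa(\mathcal P):=\max_{z\ge0,\ z\ne0}\frac{\langle u,z\rangle}{\sigma(z)}=\min_{q\in\mathcal P}\max_j\frac{u_j}{q_j}.\tag{3}$$
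To verify the second equality, note that $u\le\kappa' q$ with $q\in\mathcal P$ implies $\langle u,z\rangle\le\kappa'\sigma(z)$. Conversely, the minimax theorem gives
$$\max_{q\in\mathcal P}\min_{z\in\Delta_N}\langle\kappa q-u,z\rangle=\min_{z\in\Delta_N}\big(\kappa\sigma(z)-\langle u,z\rangle\big)\ge0 .$$

### B. Truthful Mechanisms

Incentives in federated learning have been studied for truthful gradient reporting [4], [5] and for participation [6]. Those works do not address the robust objective (2).

Roberts [7] characterized *deterministic* truthful mechanisms with unrestricted valuations and at least three possible outcomes. They optimize a fixed weighted sum of the valuations plus offsets. Carbajal, McLennan and Tourky [8] extended this to continuous valuations. The deterministic, exactly truthful version of our lower bound follows readily from such characterizations.

These results do not cover lotteries, and truthfulness in expectation can be strictly more powerful than randomizing over deterministic mechanisms [9]. Without payments, Gibbard [10] and Hylland [11] showed that truthfulness and unanimity force a random dictatorship. We know of no earlier counterpart with payments. Gul and Pesendorfer [12] obtain a similar random linear representation from axioms on stochastic choice, with no incentive constraints.

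Min-max objectives entered mechanism design through scheduling [13]. Deterministic lower bounds of $N$ are known for two network problems [14] and for scheduling [15]. For randomized scheduling, [16] proved a lower bound of $2-1/N$. Those problems have restricted valuation domains, so our results do not settle them.

**Table I. Comparison with related work.**

| Work | Payments | Randomized | Conclusion |
|---|---|---|---|
| [7], [8] | yes | no | Fixed weights and offsets |
| [10], [11] | no | yes | Random dictatorship |
| [14], [15] | yes | no | Ratio $N$ for specific min-max problems |
| [16] | yes | yes | Ratio at least $2-1/N$ for scheduling |
| This work | yes | yes | Random weights, and the exact ratio for every $\mathcal P$ |

## III. Fixed Random Weights with Pivot Payments

Our upper bounds use the classical weighted Clarke–Groves mechanism [17], [18]. We call its randomized form FIRM (**FI**xed **R**andom weights with pivot pay**M**ents).

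> **Algorithm 1: FIRM$(\mu)$**
>
> 1. The master draws a nonzero weight vector $a\ge0$ from a fixed distribution $\mu$.
> 2. Given the reports, it selects $\hat w\in\arg\min_w\sum_ia_if_i(w)$, breaking ties lexicographically.
> 3. A worker with $a_j=0$ pays nothing. Every other worker pays
> $$\pi_j=\frac1{a_j}\Big(\sum_{i\ne j}a_if_i(\hat w)-\min_w\sum_{i\ne j}a_if_i(w)\Big).$$

Suppose $a_j>0$. Worker $j$'s loss plus payment equals $a_j^{-1}\sum_ia_if_i(\hat w)$, evaluated with its true loss, minus a term it cannot influence. An honest report therefore minimizes its cost. If $a_j=0$, its report has no effect.

The payments are nonnegative. Moreover, $f_j(\hat w)+\pi_j\le f_j(w_{-j})$, where $w_{-j}$ is the model trained without worker $j$. Thus participating is never worse than abstaining and using the others' model.

## IV. Uncertainty Sets

### A. Values of the Ratio

Equation (3) gives
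$$\sum\nolimits_ju_j\ \le\ \kappa\ \le\ \max_j u_j/q_j\qquad\text{for every }q\in\mathcal P.$$
Hence $\kappa>1$ unless $\mathcal P$ is a single point. If $\mathcal P$ is invariant under permutations, then $\kappa=Nu_1$.

Table II lists sets centered at the uniform prior $q$ and intersected with $\Delta_N$. In each row, $u_1$ is found by raising $p_1$ and lowering the other weights equally.

**Table II. Optimal truthful ratios. All values are capped at $N$.**

| Uncertainty set | Constraint | $\kappa(\mathcal P)$ |
|---|---|---|
| Box | $\lVert p-q\rVert_\infty\le\tilde p$ | $1+N\tilde p$ |
| $CD$-norm [1] | Box, and $\lVert p-q\rVert_1\le\Gamma\tilde p$ | $1+N\tilde p\min\{1,\Gamma/2\}$ |
| CVaR | $p\le q/\gamma$ | $1/\gamma$ |
| Euclidean ball | $\lVert p-q\rVert_2^2\le\beta$ | $1+\sqrt{\beta N(N-1)}$ |
| KL ball | $\mathrm{KL}(p,q)\le\beta$ | $(1+o(1))\beta N/\log N$ for fixed $\beta>0$ |
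| Simplex | None | $N$ |

### B. Choosing an Uncertainty Set

Bounds on the individual ratios $p_j/q_j$ keep $\kappa$ small. Divergence balls do not: a KL ball of fixed radius has a ratio almost linear in $N$. For the $CD$-norm set, the budget $\Gamma$ stops affecting the ratio once $\Gamma\ge2$. In every row, uniform weights are an optimal truthful choice.

## V. Incentive Analysis

A *mechanism* on a class $\mathcal F$ of continuous losses maps each reported profile $f\in\mathcal F^N$ to a random model $\hat w(f)$ and finite expected payments $\pi_j(f)$. We assume that the law of $\hat w(f)$ is Borel measurable in $f$.

**Definition 1** (Truthfulness). A mechanism is *$\eta$-truthful* if, for all $j$, $f$ and $f_j'\in\mathcal F$,
$$\mathbb Ef_j(\hat w(f))+\pi_j(f)\le\mathbb Ef_j(\hat w(f_j',f_{-j}))+\pi_j(f_j',f_{-j})+\eta .$$
It is *truthful* if this holds with $\eta=0$.

This covers any interactive or asynchronous protocol in which honest execution is a best response at every profile. Indeed, a worker can always run the protocol as though its loss were $f_j'$.

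**Definition 2** (Accuracy). A mechanism is *$(\alpha,\eta)$-accurate* if $\mathbb EF(\hat w)\le\alpha\min F+\eta$ at every profile.

**Definition 3** (Unanimity). A mechanism is *unanimous* if $\hat w$ is almost surely a common minimizer of the reports whenever one exists.

**Assumption 1** (Loss class). The set $\mathcal W$ has nonempty interior. The class $\mathcal F$ consists of nonnegative losses. It contains every $C^\infty$ loss with values in $[0,1]$ whose gradient and Hessian have norm at most one.

**Theorem 1** (Exact price of truthfulness). *Under Assumption 1, the following hold for every $\mathcal P$.*

*(a) FIRM with the deterministic weights $a=u$ is truthful and $(\kappa,0)$-accurate.*

*(b) For every $\alpha<\kappa$ there is $\eta>0$ such that no mechanism is both $\eta$-truthful and $(\alpha,\eta)$-accurate.*

*Proof:* If $w^*$ minimizes $F$, then
$$F(\hat w)\le\langle u,f(\hat w)\rangle\le\langle u,f(w^*)\rangle\le\kappa F(w^*).$$
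With Section III, this proves (a). Part (b) is proved in Appendix B. ∎

If $\mathcal F$ is closed under positive scaling, then (b) holds for every finite $\eta$. Rescaling reports and payments makes any such $\eta$ arbitrarily small.

**Theorem 2** (Characterization). *Let $\mathcal F$ be the class of all continuous real functions on $\mathcal W$.*

*(a) Let $\mathcal W$ be a finite set with at least $N+1$ points, or a box of positive dimension. Every truthful unanimous mechanism has a unique probability measure $\mu$ on $\Delta_N$ such that*
$$\hat w(f)\ \overset{\mathrm{law}}{=}\ \arg\min_w\sum\nolimits_ja_jf_j(w),\qquad a\sim\mu,$$
*at every profile where this minimizer is $\mu$-almost surely unique.*

*(b) If $N\ge3$ and $2\le|\mathcal W|\le N$, some truthful unanimous mechanism has no such representation.*

*Proof:* See Appendix C. ∎

**Discussion.** FDRO methods work by moving weight toward the workers who are served worst. Theorem 2 shows that a truthful unanimous mechanism cannot do this at all, whatever payments it uses. The prior distribution may determine $\mu$, but the reported losses may not.

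## VI. Mixtures and Convex Losses

One can deploy a mixture of models and judge it by the expected losses [19]. The criterion becomes
$$\bar F=\sigma\big(\mathbb Ef(\hat w)\big)\le\mathbb EF(\hat w).$$
Lower bounds for $\bar F$ therefore also apply to $\mathbb EF(\hat w)$.

**Theorem 3** (Mixtures). *Let $\mathcal W$ be a $d$-dimensional simplex, and let $\mathcal F$ contain all affine losses with values in $[0,1]$. Suppose that, for every $\eta>0$, some $\eta$-truthful mechanism guarantees $\bar F\le\alpha\min F+\eta$.*

*(a) If $d\ge2$, then $\alpha\ge\kappa/2$.*

*(b) If $d\ge2^N-1$ and $\mathcal P$ is permutation invariant, then $\alpha\ge(\kappa+1)/2$.*

*Conversely, let $\mathcal P=\Delta_N$. For nonnegative continuous losses on any compact $\mathcal W$, FIRM with independent uniform weights on $[0,1]$ guarantees $\bar F\le\frac{N+1}2\min F$.*

*Proof:* See Appendix D. ∎

The value $(N+1)/2$ also appears for task-independent fractional scheduling [20].

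***Overview of the proofs of Theorems 1, 2 and 3.*** The argument has four steps.

1. Rochet's cycle inequalities [21] make the selection probabilities a gradient in each worker's report. Combining workers yields differential equations of the kind John [22] found for the X-ray transform (Lemma 1).
2. These equations conserve an integral of a nonnegative quantity. Unanimity makes the integral zero, so a model that is worse for everyone than some lottery is never selected (Lemma 2).
3. A compactness argument shows that any finite approximation ratio yields unanimity in the limit (Lemma 3). This gives Theorem 1.
4. The same equations imply moment conditions like those for the Radon transform [23] (Lemma 4). These identify $\mu$ and give Theorems 2 and 3.

## VII. Limitations and Future Work

The upper bounds assume exact minimization of a weighted loss, which may be intractable for non-convex losses. The lower bounds hold regardless of computation. The constant $\eta$ in Theorem 1 comes from compactness and is not explicit.

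We assume risk-neutral workers whose losses cannot be audited. Verification can circumvent min-max impossibility results [13], and Bayesian incentives or narrower loss classes may also allow better ratios. The exact ratio for mixtures under a general $\mathcal P$ remains open, between $\kappa/2$ and $\kappa$.

## VIII. Conclusion

For non-convex FDRO, truthfulness costs exactly the factor $\kappa(\mathcal P)$. It is optimal to give each worker the largest weight that the uncertainty set allows it, and randomization does not improve on this. More generally, truthfulness and unanimity force the weights to be independent of the reports.

## Appendix A. Dominated Outcomes

Number $K=n+1$ outcomes $0,\dots,n$. A profile is a matrix $c\in\mathbb R^{N\times K}$. Its row $c_j$ lists worker $j$'s losses, and its column $c^k$ is the loss vector of outcome $k$. Adding $\mathbf 1t^\top$ raises everyone's loss on outcome $k$ by $t_k$. We write $|\cdot|$ for the maximum norm.

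A measurable rule $x:\mathbb R^{N\times K}\to\Delta_K$ is *admissible* if it has two properties.

* **(A1)** For every $j$ and every cycle $h_0,\dots,h_m=h_0$ in $\mathbb R^K$,
$$\sum_{r<m}\big\langle h_{r+1}-h_r,\ x(c+e_jh_r^\top)\big\rangle\ge0\quad\text{for a.e. }c.$$
* **(A2)** For every $k$, we have $x_k=1$ a.e. on $\{c: c^k<c^l\text{ for all }l\ne k\}$.

A *peaked partition* consists of continuous functions $\varphi_0,\dots,\varphi_n\ge0$ on $\mathcal W$ that sum to one and each attain the value one. Give a mechanism the reports $f_j=\sum_kc_{jk}\varphi_k$, and set $x_k(c)=\mathbb E\varphi_k(\hat w)$. Worker $j$'s expected loss is then $\langle c_j,x(c)\rangle$.

Sum over $r$ the constraints that type $c_j+h_{r+1}$ gains at most $\eta$ by reporting $c_j+h_r$. The payments cancel, leaving (A1) with right side $-m\eta$. In particular, a truthful unanimous mechanism on all continuous losses induces an admissible rule.

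Put $\partial_{jk}=\partial/\partial c_{jk}$ and $D_k=\sum_j\partial_{jk}$. All derivatives are taken in the sense of distributions.

**Lemma 1.** *Under (A1), the matrix $(\partial_{jk}x_l)_{k,l}$ is symmetric and negative semidefinite for each $j$. The rule is a.e. invariant under adding a constant to a row. Moreover,*
$$D_kx_l=D_lx_k,\qquad \partial_{jk}D_l\,x_m=\partial_{jl}D_k\,x_m .\tag{4}$$

*Proof:* Mollification preserves (A1), so we may assume that $x$ is smooth. Refining cycles shows that the integral of $x$ around any closed curve in row $j$ is nonnegative. Reversing the curve shows that the integral is zero, which gives symmetry. Cycles of length two give negative semidefiniteness.

Next, $\sum_k\partial_{jk}x_l=\partial_{jl}\sum_kx_k=0$, which is row invariance. Summing the symmetry relation over $j$ gives the first identity in (4). For the second,
$$\partial_{jk}D_lx_m=D_m\partial_{jk}x_l=D_m\partial_{jl}x_k=\partial_{jl}D_kx_m .\qquad∎$$

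**Lemma 2.** *Let $x$ be admissible, and let $\lambda\in\Delta_K$ have support $A$. For every $l\notin A$, we have $x_l=0$ a.e. on*
$$\Omega_\lambda=\{c:\ c\lambda<c^k\text{ for all }k\notin A\}.$$
*Consequently, $x_l=0$ a.e. wherever $c^l$ strictly exceeds some convex combination of the other columns.*

*Proof:* We use induction on the size of $A$. Size one is (A2). Suppose $A$ has at least two elements, fix $l\notin A$, and put
$$E=\{t\in\mathbb R^K:\ \operatorname{supp}t\subseteq A,\ \langle\lambda,t\rangle=0\}.$$
The open convex set $\Omega_\lambda$ is invariant under adding matrices whose rows lie in $E$.

By (A2) and the induction hypothesis for uniform lotteries, $x_l$ vanishes a.e. on finitely many open sets. Change it on a null set so that it vanishes everywhere on them. Define
$$I(c)=\int_Ex_l(c+\mathbf 1t^\top)\,dt,\qquad c\in\Omega_\lambda .$$

*Step 1: the integrand has locally bounded support.* Let $|c|\le R$ and $\gamma=\min_{k\in A}\lambda_k$. Every $t\in E$ satisfies $\min_kt_k\le-\gamma|t|$. If $|t|>2RK/\gamma$, then the sorted coordinates of $t$ have a gap longer than $2R$ between $\min_kt_k$ and $t_l=0$.

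Let $A'$ be the set of indices below this gap. It is a nonempty proper subset of $A$, because some coordinate in $A$ is nonnegative. At $c+\mathbf 1t^\top$, every column in $A'$ is strictly below every column outside $A'$. The induction hypothesis therefore gives $x_l(c+\mathbf 1t^\top)=0$.

*Step 2: a conservation law.* By Step 1, $I$ is locally a convolution of $x_l$ with a compactly supported measure. It therefore satisfies the second identity in (4). For $\beta\in E$, translation invariance of the integral gives $\sum_k\beta_kD_kI=0$. Hence
$$\sum_k\beta_k\partial_{jk}D_lI=\partial_{jl}\sum_k\beta_kD_kI=0 .$$
For each $s>0$, it follows that
$$J_s(c):=I(c)-I(c+s\mathbf 1e_l^\top)$$
is a.e. invariant under adding matrices with rows in $E$.

*Step 3: the conserved quantity is zero.* Write $c=c^\circ+Y$, where the columns of $c^\circ$ indexed by $A$ all equal $c\lambda$, and the rows of $Y$ lie in $E$. By Step 2, $J_s$ is a.e. a function of $c^\circ$ alone.

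Let $|Y|\le\delta$. Suppose that the coordinates $(t_k)_{k\in A}$ differ pairwise by more than $2\delta$, and let $t_k$ be the smallest. Then column $k$ of $c+\mathbf 1t^\top$ is strictly below the other columns in $A$. It is thus at most their $\lambda$-average $c\lambda$, and so it is strictly below the columns outside $A$ too. By (A2), $x_l$ vanishes there.

Each functional $t_k-t_{k'}$, for distinct $k,k'\in A$, is nonzero on $E$. Within the bounded region of Step 1, the remaining values of $t$ therefore have measure $O(\delta)$. Hence $I(c^\circ+Y)=O(\delta)$, locally uniformly in $c^\circ$. Letting $\delta\to0$ gives $J_s=0$ a.e.

*Step 4: conclusion.* Since $D_lx_l\le0$, the integrand defining $J_s$ is nonnegative. It must vanish a.e., so $D_lx_l=0$ on $\Omega_\lambda$. Each $\partial_{jl}x_l$ is nonpositive, and so each is zero.

Pair the matrix in Lemma 1 with a nonnegative test function on $\Omega_\lambda$. A symmetric semidefinite matrix with a zero diagonal entry has a zero corresponding row. Thus $\partial_{jk}x_l=0$ for all $j$ and $k$, and $x_l$ is a.e. constant on $\Omega_\lambda$. By Step 1 the constant is zero.

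For the last assertion, use the countably many rational $\lambda$ whose support is exactly $\{0,\dots,n\}\setminus\{l\}$. ∎

## Appendix B. Proof of Theorem 1(b)

**Lemma 3.** *Fix a peaked partition whose combinations with sufficiently small positive coefficients lie in $\mathcal F$. Suppose that, for every $\eta>0$, some $\eta$-truthful mechanism guarantees $\bar F\le\alpha\min F+\eta$. Then some admissible rule satisfies*
$$\sigma(c\,x(c))\le\alpha\min_k\sigma(c^k)\quad\text{for a.e. }c>0.\tag{5}$$
*If the mechanisms are $(\alpha,\eta)$-accurate and $\varphi_1,\dots,\varphi_n$ have disjoint supports, then also*
$$\sum_{k\ge1}x_k(c)\,\sigma(c^k)\le\alpha\,\sigma(c^0)\quad\text{for a.e. }c>0.\tag{6}$$

*Proof:* Use the reports $f_j=\sqrt\eta\sum_kc_{jk}\varphi_k$, and let $x^\eta(c)=\mathbb E\varphi(\hat w)$. On any bounded part of the positive orthant, this rule is defined for all small $\eta$. It satisfies (A1) up to $m\sqrt\eta$.

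Because the partition is peaked, $\min F\le\sqrt\eta\min_k\sigma(c^k)$. Hence (5) holds up to $\sqrt\eta$. With disjoint supports, monotonicity of $\sigma$ gives
$$F(w)\ge\sqrt\eta\sum_{k\ge1}\varphi_k(w)\sigma(c^k),$$
so (6) also holds up to $\sqrt\eta$.

Take a weak-$*$ limit $x$ along a sequence $\eta\to0$. Each of these constraints is a family of linear inequalities in $x$, so it passes to the limit. For (5), use a countable dense subset of $\mathcal P$.

The proof of Lemma 1 is local. Thus $x$ is a.e. invariant under row shifts within the orthant. Extend it to all profiles by this invariance. The extension satisfies (A1).

Finally, suppose $c^l\ge c^k+\gamma\mathbf 1$ for all $l\ne k$, with $\gamma>0$. Shift the rows so that $c^k\in(0,\varepsilon)^N$. Then (5) gives $\gamma(1-x_k)\le\alpha\varepsilon$ a.e. Letting $\varepsilon\to0$ proves (A2). ∎

Suppose that Theorem 1(b) fails for some $\alpha<\kappa$. We may assume $\alpha>0$. Choose smooth bumps $\varphi_1,\dots,\varphi_N$ of height one with small disjoint supports, and put $\varphi_0=1-\sum_{k\ge1}\varphi_k$. Lemma 3 gives an admissible rule satisfying (6).

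By (3), there are $z>0$ and $t$ with $\sigma(z)=1$ and $\alpha<t<\langle u,z\rangle$. Consider the profile
$$c^0=z,\qquad c^i=\frac t{u_i}e_i\quad(1\le i\le N).$$
Here $\sigma(c^0)=1$ and $\sigma(c^i)=t$. The lottery $\lambda_i=u_iz_i/\langle u,z\rangle$ has loss vector $tz/\langle u,z\rangle<z$.

By Lemma 2, $x_0=0$ at almost every nearby profile. Approaching $c$ through positive profiles where this and (6) hold gives $t\le\alpha$, a contradiction. ∎

## Appendix C. Proof of Theorem 2

Let $x$ be admissible. By row invariance, $x_0(c)=y(v)$ a.e., where $v\in\mathbb R^{N\times n}$ has columns $v^l=c^l-c^0$. Define a function and a distribution on $\mathbb R^n$ by
$$S_v(t)=y(v-\mathbf 1t^\top),\qquad T_v=(-1)^n\partial_{t_1}\cdots\partial_{t_n}S_v .$$
For FIRM with $a\in\Delta_N$, these are the joint survival function and the law of $v^\top a$.

**Lemma 4.** *Let $n\ge2$. For each $m\ge0$ there is a homogeneous polynomial $g_m$ of degree $m$ on $\mathbb R^N$, with $g_0=1$, such that the following hold. For a.e. $v$, the distribution $T_v$ is supported in $\{|t|\le|v|\}$, and*
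$$S_v=T_v*\mathbb 1_{\{t<0\}},\qquad \big\langle T_v,\langle\beta,t\rangle^m\big\rangle=g_m(v\beta)\quad\text{for all }\beta,m.\tag{7}$$
*Moreover,*
$$g_m(\xi+s\mathbf 1)=\sum_{r=0}^m\binom mr s^{m-r}g_r(\xi).\tag{8}$$

*Proof:* *Step 1: support.* By (4), $D_1\cdots D_nx_0=\big(\prod_{k\ne l}D_k\big)x_l$ for every $l$. Lemma 2 gives $x_0=0$ where $v^l<0$, and $x_l=0$ where $v^l>0$. So this derivative vanishes on both regions.

If $|t|>|v|$, then $v-\mathbf 1t^\top$ lies in such a region. Testing against a countable dense family of test functions proves the support claim for a.e. $v$.

Lemma 2 also shows that $S_v(t)=0$ when some $t_l>|v|$. Distributions supported in translates of the negative orthant form a convolution algebra. In this algebra, convolution with $\mathbb 1_{\{t<0\}}$ inverts $(-1)^n\partial_{t_1}\cdots\partial_{t_n}$. This proves the first identity in (7). By (A2), $S_v=1$ when all $t_l<-|v|$, so $\langle T_v,1\rangle=1$.

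*Step 2: each moment depends only on $v\beta$.* For smooth $\psi$, put
$$L_\psi(v)=\langle T_v,\psi\rangle=\int y(v-\mathbf 1t^\top)\,\partial_1\cdots\partial_n(\chi\psi)(t)\,dt,$$
where $\chi$ is a cutoff equal to one near $\{|t|\le|v|\}$. Let $M(\beta,v)=L_{\langle\beta,t\rangle^m}(v)$. Scaling the cutoff with $|v|$ and using $0\le y\le1$ gives
$$|M(\beta,v)|\le C_{m,\beta}|v|^m.\tag{9}$$

Adding $\mathbf 1s^\top$ to $v$ translates $T_v$ by $s$. Hence $D_kL_\psi=L_{\partial_k\psi}$. Locally, $L_\psi$ is a convolution of $y$, so (4) gives
$$\partial_{jk}L_{\partial_l\psi}=\partial_{jl}L_{\partial_k\psi}.$$
Taking $\psi=\langle\beta,t\rangle^{m+1}/(m+1)$ yields $\beta_l\partial_{jk}M=\beta_k\partial_{jl}M$. For each $\beta\ne0$, therefore, $M(\beta,v)=G_\beta(v\beta)$ a.e. for some function $G_\beta$.

*Step 3: $G_\beta$ is a homogeneous polynomial.* Choose $\beta'$ not parallel to $\beta$, and put $\beta^{(r)}=\beta+r\beta'$ for $1\le r\le m+1$. Since $M$ is a polynomial of degree at most $m$ in $\beta$, interpolation expresses $M(\beta,\cdot)$ as a linear combination of the functions $M(\beta^{(r)},\cdot)$.

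Choose $\gamma_r\perp\beta^{(r)}$ with $\langle\gamma_r,\beta\rangle=1$. Differentiation along $e_j\gamma_r^\top$ annihilates the $r$th function and acts as $\partial_j$ on $G_\beta$. Applying one such derivative for each $r$ shows that all derivatives of $G_\beta$ of order $m+1$ vanish. So $G_\beta$ is a polynomial of degree at most $m$. By (9), it is homogeneous of degree $m$.

*Step 4: $G_\beta$ does not depend on $\beta$.* By interpolation, $M$ agrees for a.e. $v$ with a polynomial in $(\beta,v)$. We identify it with that polynomial. Fix $\xi$ and put
$$Q_k(\beta)=M(\beta,\xi e_k^\top)=\beta_k^mG_\beta(\xi).$$
Then $\beta_2^mQ_1=\beta_1^mQ_2$, so $\beta_1^m$ divides $Q_1$. Since $Q_1$ has degree at most $m$, the quotient is a constant $g_m(\xi)$.

Thus $G_\beta=g_m$ when $\beta_1\ne0$, and continuity gives (7) for all $\beta$. The translation property in Step 2 gives (8). ∎

We will use two standard facts. Powers of linear forms span the polynomials, and a compactly supported distribution is determined by its moments.

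### Part (a): finitely many models

Let $n\ge N$, and let $x$ be the mechanism's vector of selection probabilities.

*Construction of $\mu$.* Choose $v_*$ of rank $N$ satisfying Lemma 4, and a matrix $B$ with $v_*B=I_N$. Let $\mu$ be the image of $T_{v_*}$ under $t\mapsto B^\top t$. It is a compactly supported distribution on $\mathbb R^N$ with
$$\big\langle\mu,\langle\xi,a\rangle^m\big\rangle=g_m(\xi).$$
Comparing moments shows that, for a.e. $v$, the distribution $T_v$ is the image of $\mu$ under $a\mapsto v^\top a$. Differentiating (8) at $s=0$ gives $(\langle\mathbf 1,a\rangle-1)\mu=0$. Hence $\mu$ is a distribution on the hyperplane $H=\{\langle\mathbf 1,a\rangle=1\}$.

*Positivity.* Let $\phi\ge0$ be a test function, and put $\Phi(s)=\int_{t<s}\phi(t)\,dt$. By (7),
$$\langle\mu,\Phi(v^\top a)\rangle=\int S_v\,\phi\ \ge\ 0$$
for a.e. $v$. The left side is continuous in $v$, so it is nonnegative for every $v$.

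Let $\Theta$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For $a^\circ\in H$ and $\delta>0$, take $v=[I_N\ \ 0]$ and
$$\Phi(s)=\prod_{j\le N}\Theta\Big(1+\frac{s_j-a_j^\circ}\delta\Big)\prod_{l>N}\Theta(1+s_l).$$
On $H$, the function $\Phi(v^\top a)$ equals $\zeta((a-a^\circ)/\delta)$, where $\zeta(h)=\prod_j\Theta(1+h_j)$. On $\{\sum_jh_j=0\}$, this $\zeta$ is nonnegative, nonzero and compactly supported. Thus the convolutions of $\mu$ with an approximate identity are nonnegative. Since $g_0=1$, it follows that $\mu$ is a probability measure.

The support bound in Lemma 4 now gives $|\langle\xi,a\rangle|\le|\xi|$ for all $\xi$ and all $a\in\operatorname{supp}\mu$. Hence $\|a\|_1\le1$, and so $a\in\Delta_N$. By (7),
$$x_0(c)=\mu\{a:\ \langle a,c^0\rangle<\langle a,c^l\rangle\text{ for all }l\ne0\}\quad\text{a.e.}$$

*One measure serves all outcomes.* The same argument gives a measure $\mu_k$ for outcome $k$. Take profiles in which all columns other than $0$ and $k$ are very large. There $x_0+x_k=1$, and so
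$$\mu\{\langle a,\xi\rangle>0\}=\mu_k\{\langle a,\xi\rangle>0\}\quad\text{for a.e. }\xi.\tag{10}$$
Replacing $\xi$ by $\xi-s\mathbf 1$ shows that almost all one-dimensional marginals agree. The Fourier transforms then agree, so $\mu_k=\mu$. This also proves uniqueness, even among finite signed measures.

*Removing the null set.* Fix $f_{-j}$ and a linear space of losses containing a function $g$. We use the following principle.

> **(P)** If $\mathbb Eg(\hat w)\le\theta$ for all $f_j$ in a dense subset of an open set, then this holds on the whole open set.

To prove it, add the truthfulness constraints between $f_j$ and $f_j'$. This gives
$$\mathbb E(f_j'-f_j)\big(\hat w(f_j',f_{-j})\big)\le\mathbb E(f_j'-f_j)\big(\hat w(f)\big).$$
Now let $f_j'$ tend to $f_j-sg$ through the dense subset, for a small $s>0$.

At a profile without ties, the selection probabilities of FIRM$(\mu)$ are continuous. So on a small product neighborhood, $x$ is a.e. within $\varepsilon$ of their value at that profile. Apply Fubini's theorem and (P) to one worker at a time, with $g=\pm\mathbb 1_{\{k\}}$. The bound extends to the whole neighborhood. Letting $\varepsilon\to0$ finishes the finite case.

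### Part (a): a box

Let $V_r$ be the space of multilinear interpolants on the $r$th dyadic grid. These spaces are nested, their union is dense in $C(\mathcal W)$, and their nodal bases are peaked partitions. For large $r$, the finite case applied to the induced rule gives a measure $\mu_r$.

Consider the profiles $f_j(w)=\xi_j\sum_iw_i$, which belong to every $V_r$. For a.e. $\xi$, the value of $\mathbb E\sum_i\hat w_i$ determines $\mu_r\{\langle a,\xi\rangle>0\}$. The argument after (10) shows that all $\mu_r$ equal one measure $\mu$, and that it is unique.

Fix a profile $f$ whose weighted minimizer $w(a)$ is almost surely unique. Fix also $g\in\bigcup_rV_r$ and $\varepsilon>0$. By compactness and dominated convergence, $f$ has a product neighborhood $\mathcal N$ in which every measurable choice $w'(a)$ of weighted minimizers satisfies
$$\Big|\int g(w'(a))\,d\mu-\int g(w(a))\,d\mu\Big|\le\varepsilon .$$

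For profiles in $V_r^N$, a minimizer over the grid is a global minimizer. So for all large $r$,
$$\Big|\mathbb Eg(\hat w)-\int g(w(a))\,d\mu\Big|\le\varepsilon$$
holds a.e. on $\mathcal N\cap V_r^N$. Applying (P) one worker at a time extends this first to all of $\mathcal N\cap V_r^N$, and then by density to $\mathcal N$. Since $\varepsilon$ and $g$ were arbitrary, $\hat w(f)$ has the law of $w(a)$.

### Part (b)

Let $\mu$ be the signed measure of mass one on $\Delta_N$ with density proportional to $1-2\cdot\mathbb 1_{B_\delta}$. Here $B_\delta$ is a ball of small radius $\delta$ at the barycenter. Let $x_k(c)$ be the $\mu$-measure of the set of $a$ for which $k$ is the smallest index minimizing $\langle a,c^k\rangle$.

Fix $j$ and use the coordinates $r=(a_i/a_j)_{i\ne j}\in\mathbb R^{N-1}$. The density is negative only on a set of diameter $O(\delta)$. Its absolute value lies between two positive constants on a fixed neighborhood of that set. For small $\delta$, its integral along every ray and every line is therefore nonnegative. By Fubini's theorem, every convex set with a recession direction has nonnegative measure.

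The set defining $x_k$ is given by $K-1\le N-1$ affine inequalities in $r$. It has a recession direction, so $x_k\ge0$.

Raising $c_{jl}$, for $l\ne k$, enlarges this set by the intersection of a slab with $K-2$ halfspaces. One homogeneous equation and at most $N-2$ homogeneous inequalities in $\mathbb R^{N-1}$ have a nonzero solution when $N\ge3$. So the added set also has a recession direction, and $x_k$ is nondecreasing in $c_{jl}$.

As a function of $c_j$, the rule is a.e. the gradient of the Lipschitz function
$$U(c_j)=\int\Big[\min_k(c_{jk}+b_k)-\min_kb_k\Big]d\mu,\qquad b_k=\sum_{i\ne j}r_ic_{ik}.$$
Its distributional Hessian is symmetric, with nonnegative off-diagonal entries and zero row sums. Hence $U$ is concave.

At ties, $x$ is a limit of gradients along perturbations that increase with the outcome index. So $x$ is always a supergradient, and the payments $\pi_j=U(c_j)-\langle c_j,x(c)\rangle$ make it truthful. The rule is unanimous by construction. By uniqueness among signed measures, no probability measure represents it. ∎

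## Appendix D. Proof of Theorem 3

**Part (a).** Group the barycentric coordinates into a peaked partition with $K=3$. Lemma 3 gives an admissible rule satisfying (5). Fix $z>0$ with $\sigma(z)=1$, and put $Z=\operatorname{diag}(z)$. Replace the rule by $c\mapsto x(Zc)$. The new rule is admissible and satisfies
$$\sigma(Zc\,x(c))\le\alpha\,\sigma(Zc^1)\quad\text{for a.e. }c>0.\tag{11}$$

On $\{v^2>0\}$, Lemma 2 gives $x_2=0$. There, by Lemma 1, $x_0$ does not depend on $v^2$, and $D_1x_0=-D_1x_1\ge0$. Thus (7) shows that the first marginal of $T_v$ is a probability measure $\nu_{v^1}$ with moments $g_m(v^1)$, and that
$$x_0(c)=\nu_{v^1}\big((0,\infty)\big)\quad\text{a.e. on }\{v^2>0\}.$$

The supports are locally bounded and the moments are continuous. So $\nu_\xi$ extends to a weakly continuous family indexed by all $\xi\in\mathbb R^N$. In particular, $\nu_\xi((0,\infty))$ is lower semicontinuous in $\xi$.

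Let $A_i$ have law $\nu_{e_i}$. By homogeneity and (8), $1-tA_i$ has law $\nu_{\mathbf 1-te_i}$. In (11), let $c$ approach the profile with columns $te_i$, $\mathbf 1$ and $(t+2)\mathbf 1$. This gives
$$u_iz_i\,t\,\Pr(A_i<1/t)\le\alpha\quad\text{for all }t>0 .$$
Consequently, $A_i>0$ almost surely, and
$$\mathbb EA_i\ge\int_0^\infty\Big(1-\frac{\alpha s}{u_iz_i}\Big)_+ds=\frac{u_iz_i}{2\alpha}.$$
Since $g_1$ is linear, $\sum_i\mathbb EA_i=g_1(\mathbf 1)=1$. Hence $\alpha\ge\langle u,z\rangle/2$. Taking the supremum over $z$ proves (a).

**Part (b).** Apply Lemma 3 with $K=2^N$. The almost-everywhere representation in Appendix C used only admissibility, so it gives a probability measure $\mu$ for this rule. By continuity, FIRM$(\mu)$ satisfies (5) at every positive profile without ties.

Fix $i$. For each $S\subseteq\{1,\dots,N\}\setminus\{i\}$, introduce the column
$$c^S=(1+|S|)e_i+\sum_{j\notin S\cup\{i\}}e_j+\varepsilon(N-|S|)\mathbf 1,$$
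and make all remaining columns very large. For all but countably many $\varepsilon>0$, the weighted minimizer is almost surely unique. It is $S=\{j\ne i:\ a_j>a_i-\varepsilon\}$.

Put $P_{ij}=\mu\{a_j>a_i-\varepsilon\}$, so that $P_{ij}+P_{ji}\ge1$. By symmetry and convexity, $\mathcal P$ contains the vector with entry $u_1$ at $i$ and entries $u'=(1-u_1)/(N-1)\le u_1$ elsewhere. Since $\sigma(c^\emptyset)=1+\varepsilon N$, inequality (5) gives
$$\alpha(1+\varepsilon N)\ge u_1+\sum_{j\ne i}\big[u_1P_{ij}+u'(1-P_{ij})\big].$$
Averaging over $i$ and letting $\varepsilon\to0$ yields
$$\alpha\ge u_1+\frac{(N-1)(u_1+u')}2=\frac{Nu_1+1}2=\frac{\kappa+1}2 .$$

**The upper bound.** Let $\Psi(a)=\min_w\langle a,f(w)\rangle$. This function is concave, Lipschitz and nonnegative on $[0,1]^N$, and $f_j(\hat w)=\partial_j\Psi(a)$ a.e. Let $w^*$ minimize $F$. Integrating over $a_j$ gives
$$\mathbb Ef_j(\hat w)=\mathbb E\big[\Psi|_{a_j=1}-\Psi|_{a_j=0}\big]\le f_j(w^*)+\frac12\sum_{i\ne j}f_i(w^*)\le\frac{N+1}2F(w^*).\qquad∎$$
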